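# The Laws of the Lower Envelope Semiring for Generalized Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oldham and Pratt solve generalized shortest paths problems in a semiring of lower envelopes under minimum and composition. We ask which laws this semiring obeys, and show that recognizing them is complete for the universal theory of the reals. The upper bound permits the closure operation. The lower bound needs only two variables and no closure.

The problem remains complete when all multipliers are at most one, if the number of variables is unrestricted. When the multipliers are the nonnegative powers of one discount factor $\gamma\in(0,1)$, the laws determine $\gamma$, and they are decidable exactly when $\gamma$ is computable. For envelopes with finitely many pieces and arbitrary positive multipliers, implications between equations are undecidable.

## 1 Introduction

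An arc of a generalized network has a cost $c$ and a flow multiplier $\mu>0$. If each unit of flow at its head will later cost $x$, then a unit at its tail costs $c+\mu x$. Placing arcs in series composes these lines, and placing them in parallel takes their minimum. Oldham and Pratt [OP99] observed that the resulting lower envelopes form a semiring, so algebraic path algorithms apply to them.

A law of this semiring is a way to simplify a network that is safe whatever the costs and multipliers turn out to be. Some laws of ordinary shortest paths, such as commutativity, are lost. However, more than the semiring axioms survive. For example, let $a$, $b$, and $f$ be any three bundles of parallel arcs. Writing $\oplus$ for minimum and juxtaposition for composition, we have

$$ba\oplus fa\oplus fbaf\oplus fbfa\oplus fbaba\ \le\ fba. \tag{1}$$

So the route $fba$ can be discarded whenever the other five are available. Section 2 proves this law and shows that it fails for general increasing functions.

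Can the laws be recognized, and at what cost? We show that the task is exactly as hard as deciding that a system of polynomial inequalities has no real solution. The reason is that minimum and composition can express the orientation of three points in the plane.

**Previous Work** Ordinary shortest paths use the tropical semiring, whose identities were studied by Aceto, Ésik, and Ingólfsdóttir [AEI03]. See [ZG26] for recent work. Over the reals, an inequality shaped like (1) is a tropical law exactly when the vector of letter counts on the right lies in the convex hull of those on the left. Linear programming tests this in polynomial time. Implications between tropical equations belong to linear real arithmetic, so they are decidable.

Two noncommutative cases are also understood. The identities common to all closed semirings are the equivalences of regular expressions, and recognizing them is PSPACE-complete [SM73]. The closure-free identities of all increasing bijections of the line are those of idempotent semifields. They are decidable by work of Holland and McCleary [HM79]. Metcalfe and Santschi [MS25] proved them coNP-complete, and also found continuum many equational theories of classes of idempotent semifields. Their paper is the closest to ours, but (1) shows that the theory of lower envelopes is a different one. Ésik, Fahrenberg, Legay, and Quaas [EFLQ13] used a related algebra of monotone functions to solve energy problems. We know of no earlier decision procedure or complexity classification for the laws of lower envelopes.

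Our lower bound starts from Mnëv's universality theorem [Mne88, Sho91]. Herrmann and Ziegler [HZ16] proved similar completeness results for lattices of subspaces, where the operations are themselves geometric. Our undecidability theorem has a relative in the theorem of Elliott and Levine [EL25] on equations in Thompson's group of piecewise-linear maps.

**Our Contribution** The class $\exists\mathbf R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP and is contained in PSPACE [Can88]. The class of complementary problems is $\forall\mathbf R$. We prove the following.

1. Recognizing the laws of lower envelopes is $\forall\mathbf R$-complete, with or without closure. Inequalities shaped like (1) in two letters are already hard, while one letter takes polynomial time.
2. Some false inequalities of length $L$ have no rational counterexample with fewer than $2^{L^{\Omega(1)}}$ bits.
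3. Completeness persists for multipliers in $(0,1]$, with an unrestricted number of letters. For multipliers $1,\gamma,\gamma^2,\ldots$ with $0<\gamma<1$, the laws determine $\gamma$, and they are decidable if and only if $\gamma$ is computable.
4. For envelopes with finitely many pieces and unrestricted positive multipliers, it is undecidable whether finitely many equations imply another.

**Outline of the Paper** Section 2 defines laws and proves the upper bound. Section 3 encodes point configurations as laws. Section 4 treats lossy multipliers, and Section 5 treats implications.

## 2 Laws of Generalized Shortest Paths

A *line* is a function $c+\mu x$ with $c\in\mathbf R$ and $\mu>0$. A *lower envelope* is the pointwise minimum of finitely many lines. The envelopes form a semiring $\mathcal E$ under

$$(f\oplus g)(x)=\min(f(x),g(x)),\qquad (fg)(x)=f(g(x)).$$

Its unit $\bar1$ is the identity function. Its zero $\bar0$ is the empty minimum $\infty$, which annihilates on both sides. Every nonzero envelope is a concave, strictly increasing bijection of $\mathbf R$.

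Let $\Gamma$ be a set of positive reals that contains $1$ and is closed under multiplication. The minima of lines with slopes in $\Gamma$ form a subsemiring $\mathcal E_\Gamma$, which contains all translations. We call $\Gamma$ *lossy* if $\Gamma\subseteq(0,1]$.

A *network* $N$ is a finite directed multigraph with a source $s$, a sink $t$, and a letter or $\bar1$ on each arc. A letter may label many arcs. After envelopes are assigned to the letters, each walk denotes the composition of its labels, and we put

$$N(x)=\inf\{W(x): W\text{ is a walk from }s\text{ to }t\}\in[-\infty,\infty].$$

The inequality $N\le M$ is a *law* of $\mathcal E_\Gamma$ if $N(x)\le M(x)$ for every assignment in $\mathcal E_\Gamma$ and every real $x$. An equation is a pair of inequalities, and $N\le M$ is the equation $N\oplus M=N$. An expression built from sum, product, and closure converts to a network of linear size, just as a regular expression converts to an automaton.

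Closure can leave $\mathcal E$. For instance, $\inf_{k\ge0}2^kx=-\infty$ when $x<0$. A closed semiring must therefore admit infima of countably many lines, but allowing these as values of letters changes no law. If $M(x)<N(x)$, then some walk of $M$, with one line chosen on each arc, has value below $N(x)$. Deleting all unchosen lines preserves that value and cannot decrease $N(x)$.

An inequality is *simple* if it has the form $u_1\oplus\cdots\oplus u_r\le w$, where the $u_i$ and $w$ are words. It fails exactly when some assignment and some $x$ make $w(x)<u_i(x)$ for all $i$.

To prove (1), suppose it fails at $x=p$. Then $a$, $b$, and $f$ are nonzero. Put $r=a(p)$ and $q=b(r)$. Cancelling common increasing prefixes from the five strict inequalities gives, in order,

$$f(q)<q,\qquad q<r,\qquad p<f(p),\qquad r<f(r),\qquad p<q.$$

This contradicts the concavity of $f$. Without concavity, (1) fails at $0$: take $a(x)=x+2$, $b(x)=x-1$, and an increasing bijection $f$ sending $0,1,2$ to $\frac14,\frac12,3$.

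A counterexample could in principle involve very long walks and envelopes with very many pieces. Linear programming duality removes both difficulties.

**Theorem 1** *If $N\le M$ fails in $\mathcal E_\Gamma$ and $M$ has $n$ vertices, then it fails under an assignment with at most $n+2$ lines per letter. Recognizing the laws of $\mathcal E$, or of $\mathcal E_{(0,1]}$, is in $\forall\mathbf R$.*

**Proof:** Fix an assignment. *Trim* a network by deleting the arcs whose value is $\bar0$ and then the vertices lying on no walk from $s$ to $t$. If nothing remains, the network has value $\infty$. Otherwise, for reals $x$ and $\theta$, consider the usual dual constraints

$$\theta\le y_s,\qquad y_t\le x,\qquad y_u\le c+\mu y_v, \tag{2}$$

with one constraint of the last kind for each remaining arc $(u,v)$ and each line $c+\mu x$ of its label.

These constraints have a real solution if and only if the network's value at $x$ is at least $\theta$. Given a solution, chain the constraints along any walk. Conversely, let $y_v$ be the infimum of the values at $x$ of the walks from $v$ to $t$. It is below $\infty$ because $v$ reaches $t$. It is above $-\infty$ because $s$ reaches $v$ and $y_s\ge\theta$. These numbers satisfy (2).

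Now suppose the law fails, and choose a real $\theta$ with $M(x)<\theta\le N(x)$. System (2) for $M$ is infeasible. By Helly's theorem, a subsystem of at most $n+1$ constraints is infeasible. For each nonzero letter, keep its lines used by this subsystem and one arbitrary line, and delete the others. The trimmed graphs do not change, and (2) for $M$ remains infeasible. The value $N(x)$ cannot decrease. This proves the first claim.

Failure therefore has a certificate of polynomial size, consisting of

- the set of letters assigned $\bar0$, which must leave the trimmed $M$ nonempty,
- the lines of the other letters, and the numbers $x$ and $\theta$,
- a solution of (2) for $N$, unless the trimmed $N$ is empty, and
- Farkas multipliers proving (2) infeasible for $M$.

A real RAM checks the certificate in polynomial time, including the condition $\mu\le1$ if required. Problems with such certificates are in $\exists\mathbf R$ [EHM20]. □

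With a single letter $a$, the problem is easy. The sequence $x,a(x),a^2(x),\ldots$ is monotone. So the value of a network depends only on the minimum and the supremum of the number of $a$'s on its walks from source to sink. Hence $N\le M$ holds if the interval spanned by these counts for $N$ contains the one for $M$, a network without such walks having the empty interval. The assignments $a(x)=x\pm1$ show that this condition is necessary. Shortest and longest walk computations test it in polynomial time.

## 3 Laws from Point Configurations

In this section, we show that one simple inequality can express a whole system of comparisons, and that comparisons can express orientation. We then reduce the alphabet to two letters.

A *strict system* has real unknowns $z_1,\ldots,z_n$, letters standing for unknown nonzero envelopes, and $m\ge1$ constraints

$$u_k(z_{i_k})<v_k(z_{j_k})\qquad(1\le k\le m),$$

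where each $u_k$ and $v_k$ is a letter or $\bar1$. The next lemma stores the real unknowns as intermediate values of one word. Relating counterexamples to the order of such values is standard for lattice-ordered groups [HM79, MS25].

**Lemma 2** *From a strict system one can construct in polynomial time a simple inequality that, for every $\Gamma$, fails in $\mathcal E_\Gamma$ if and only if the system has a solution in $\mathcal E_\Gamma$.*

**Proof:** Let $e$ be the product of all letters of the system. Introduce new letters $g_1,\ldots,g_n$ and $h_1,\ldots,h_m$, and put

$$w=e\,u_mh_m\cdots u_1h_1\,g_n\cdots g_1.$$

Let $Z_i$ be the suffix of $w$ beginning with $g_i$, let $H_k$ be the suffix beginning with $h_k$, and let $T_k$ be the suffix $u_kH_k$. For any suffix $S$, define the prefix $\widehat S$ by $w=\widehat SS$. The inequality is

$$\bigoplus_{k=1}^m\left(\widehat Z_{i_k}H_k\ \oplus\ \widehat T_k\,v_k\,Z_{j_k}\right)\le w.$$

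If it fails at $x$, then $w(x)$ is finite, so no letter is $\bar0$. When no letter is $\bar0$, all prefixes are strictly increasing, and failure at $x$ is equivalent to

$$Z_{i_k}(x)<H_k(x)\quad\text{and}\quad u_k(H_k(x))<v_k(Z_{j_k}(x))\qquad\text{for all }k. \tag{3}$$

Thus a counterexample gives the solution $z_i=Z_i(x)$.

Conversely, take a solution. For every small enough $\delta>0$, we have $u_k(z_{i_k}+\delta)<v_k(z_{j_k})$ for all $k$. Working from right to left in $w$, assign translations to the new letters so that $Z_i(0)=z_i$ and $H_k(0)=z_{i_k}+\delta$. Then (3) holds at $x=0$. □

We write $(p,q,r)\prec(p',q',r')$ for the constraints

$$p<q<r,\qquad p'<q'<r',\qquad p'<f(p),\qquad f(q)<q',\qquad r'<f(r),$$

where $f$ is a letter used nowhere else in the system.

**Lemma 3** *Let $p<q<r$ and $p'<q'<r'$. Some $f\in\mathcal E_\Gamma$ satisfies $(p,q,r)\prec(p',q',r')$ if and only if some $\mu\in\Gamma$ satisfies*

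$$\frac{r'-q'}{r-q}<\mu<\frac{q'-p'}{q-p}. \tag{4}$$

*In that case $f(x)=q'-\delta+\mu(x-q)$ works for every small enough $\delta>0$.*

**Proof:** Let $\ell$ be a line of $f$ attaining the minimum at $q$. Then $\ell(p)>p'$, $\ell(q)<q'$, and $\ell(r)>r'$. Subtracting gives (4) for the slope of $\ell$. The converse follows by substitution. □

When all slopes are available, (4) says that the points $(p,p')$, $(q,q')$, $(r,r')$ turn clockwise.

### 3.1 Hardness with Two Letters

An *orientation table* prescribes clockwise or counterclockwise for every triple of a finite indexed set of points. We use two published results.

- Deciding whether points in the plane realize a given table is $\exists\mathbf R$-complete [Mne88, Sho91]. See [Mat14] for a full proof.
- For some $c>0$ and infinitely many $n$, there is a realizable table on $n$ points such that every integer realization has a coordinate with at least $2^{cn}$ bits [GPS89].

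**Theorem 4** *Recognizing the laws of $\mathcal E$ is $\forall\mathbf R$-complete, even for simple inequalities in two letters.*

**Proof:** Theorem 1 gives membership. Given a table on $n+1\ge4$ points, we construct an inequality that fails exactly when the table is realizable.

*Sorting the points.* In a realizable table, the points can be numbered $0,\ldots,n$ so that $(0,i,j)$ is counterclockwise whenever $1\le i<j$. To see this, take a vertex of the convex hull as point $0$ and sort the others by angle. We find such a numbering from the table by trying every point as $0$. If there is none, we output the law $a\le a$.

We claim that the table is now realizable if and only if its restriction to $1,\ldots,n$ has a *sorted* realization $(x_i,y_i)$, meaning that $x_1<\cdots<x_n$. Given a realization, move point $0$ to the origin. The other points $(\xi_i,\eta_i)$ span an angle less than $\pi$, so after a rotation all $\xi_i$ are positive. Put

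$$(x_i,y_i)=(\eta_i/\xi_i,\ 1/\xi_i).$$

The $x_i$ increase. In homogeneous coordinates this map is a cyclic permutation followed by positive scaling, so it preserves orientations. Conversely, translate a sorted realization to make all $y_i$ positive, invert the map, and add the origin as point $0$.

*The strict system.* The real unknowns are the $x_i$ and $y_i$. For every $1\le i<j<k\le n$, impose

$$\begin{aligned}(x_i,x_j,x_k)&\prec(y_i,y_j,y_k)&&\text{if the triple is to be clockwise,}\\ (y_i,y_j,y_k)&\prec(x_i,x_j,x_k)&&\text{otherwise.}\end{aligned}$$

Exchanging the coordinates reverses orientation. By Lemma 3, every solution is therefore a sorted realization.

Conversely, apply the orientation-preserving map $(x,y)\mapsto(\varepsilon x,\ \varepsilon x+\varepsilon^2y)$ to a sorted realization. As $\varepsilon\to0^+$, all points tend to the origin and all slopes between them tend to $1$. For small $\varepsilon$, both coordinates thus increase with the index, and Lemma 3 gives a solution.

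Let $I$ be the inequality that Lemma 2 constructs from this system. It fails exactly when the table is realizable. Moreover, we may let the numbers $\delta$ in both lemmas tend to zero with $\varepsilon$. This proves:

$(*)$ If $I$ fails, then it fails at $x=0$ under assignments in which every letter is a single line with coefficients arbitrarily close to those of $\bar1$.

*Two letters.* Name the letters of $I$ as $f_2,\ldots,f_K$, and put $P=2K$. Form $I'$ by replacing each $f_i$ with the word

$$W_i=a^{P-2i}\;b\;a^{2i^2+2P}\;b\;a^{P-2i}.$$

Written out in full, $I'$ has polynomial length. It is a substitution instance of $I$, so it is a law if $I$ is.

Suppose $I$ fails, and take lines $f_i$ as in $(*)$. Let $a(x)=x+1$, and let $b$ be the minimum of the lines

$$A_i(x)=ix+i^2-2P,\qquad B_i(x)=f_i\!\left(\frac{x-i^2}{i}\right)+2i-2P\qquad(2\le i\le K).$$

If every $f_i$ were exactly $\bar1$, we would have

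$$\begin{aligned}(A_j-A_i)(-2i)&=(j-i)^2,&\qquad (B_j-A_i)(-2i)&=i^2+j-2i/j>0,\\ (B_j-B_i)(i^2)&=(j-i)^2/j,& (A_j-B_i)(i^2)&=ji^2+j^2-2i>0.\end{aligned}$$

Then $A_i$ would be the unique lowest line at $-2i$, and $B_i$ the unique lowest line at $i^2$. By continuity, there is a $\rho>0$ with the following property. If $|z|\le\rho$ and the coefficients of all the $f_j$ are within $\rho$ of those of $\bar1$, then $A_i$ is lowest at $-2i+z$ and $B_i$ is lowest at $i^2+iz$.

Under these conditions the five factors of $W_i$ act, from right to left, as

$$z-P\ \mapsto\ z-2i\ \mapsto\ iz-i^2-2P\ \mapsto\ iz+i^2\ \mapsto\ f_i(z)+2i-2P\ \mapsto\ f_i(z)-P.$$

By $(*)$, we can choose the $f_i$ so close to $\bar1$ that, in addition, every intermediate value in evaluating the words of $I$ at $0$ lies in $[-\rho,\rho]$. Each word of $I'$ evaluated at $-P$ then equals the corresponding word of $I$ evaluated at $0$, less $P$. So $I'$ fails. □

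By continuity, a false simple inequality always has a counterexample with rational coefficients and rational $x$. That counterexample may have to be very large.

**Corollary 5** *For some $c'>0$, there are false simple inequalities over $\mathcal E$, in two letters and of arbitrarily large length $L$, for which every rational counterexample contains a number with at least $2^{L^{c'}}$ bits.*

**Proof:** Apply the reduction to the tables of [GPS89], so that $L=n^{O(1)}$. Suppose every number in a counterexample has at most $\kappa$ bits. Each coordinate of the resulting sorted realization is obtained by applying at most $L$ of its lines to $x$, and so has $O(L\kappa)$ bits. Undoing the sorting map and clearing denominators gives an integer realization with $n^{O(1)}\kappa$ bits per coordinate. Hence $\kappa\ge2^{cn}/n^{O(1)}$. □

## 4 Lossy Networks

Many generalized flow problems become easier when no multiplier exceeds one. In this section, we show that recognizing laws does not. The proof of Theorem 4 needs slopes above one, since it maps each coordinate axis to the other. We replace them using a property special to lossy envelopes: they never lengthen an interval.

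**Lemma 6** *For each rational $\lambda>0$, there is a strict system whose solutions over any lossy $\mathcal E_\Gamma$, projected to four of its unknowns, are exactly the tuples with $p<q$, $p'<q'$, and $q-p<\lambda(q'-p')$.*

**Proof:** For $\lambda=1$, use $p<q$, $p'<q'$, $f(p')<p$, and $q<f(q')$ with a new letter $f$. These constraints imply

$$q-p<f(q')-f(p')\le q'-p'.$$

Conversely, if $q-p<q'-p'$, a translation satisfies them.

For $\lambda=n/m$, introduce the endpoints of an auxiliary interval $J$. Add unknowns dividing $[p,q]$ into $n$ parts and $[p',q']$ into $m$ parts. Require each part of the former to be shorter than $J$, and each part of the latter to be longer than $J$. This is possible exactly when $(q-p)/n<(q'-p')/m$. □

**Theorem 7** *Recognizing the laws of $\mathcal E_{(0,1]}$ is $\forall\mathbf R$-complete, even for simple inequalities, when the number of letters is unrestricted.*

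**Proof:** Theorem 1 gives membership. By Lemma 2 and the sorting step of Theorem 4, it suffices to express sorted realizability by a strict system of polynomial size.

Require the $x_i$ and the $y_i$ to increase, and treat clockwise triples as before. For a counterclockwise triple $i<j<k$, introduce new unknowns $p,q,r$ and use Lemma 6 to impose

$$(y_i,y_j,y_k)\prec(p,q,r),\qquad 2(q-p)<x_j-x_i,\qquad x_k-x_j<2(r-q).$$

By Lemma 3, every solution has

$$\frac{x_k-x_j}{y_k-y_j}<\frac{2(r-q)}{y_k-y_j}<\frac{2(q-p)}{y_j-y_i}<\frac{x_j-x_i}{y_j-y_i},$$

so the triple turns counterclockwise.

Conversely, apply $(x,y)\mapsto(x,\frac34x+\varepsilon y)$ to a sorted realization, with $\varepsilon>0$ small. Each clockwise triple satisfies (4) with $\mu$ near $\frac34$. For each counterclockwise triple, take

$$(p,q,r)=(x_i/2,\ x_j/2-\delta,\ x_k/2)$$

with $\delta>0$ small. Both length conditions hold, and (4) holds with $\mu$ near $\frac23$. All multipliers used are at most one. □

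The same tools let a law detect which multipliers are available.

**Theorem 8** *For all rationals $0<\alpha<\beta\le1$, there is a computable simple inequality that fails in a lossy $\mathcal E_\Gamma$ if and only if $\Gamma$ meets $(\alpha,\beta)$. Consequently, two lossy sets of multipliers give the same simple laws if and only if they have the same closure in $(0,1]$.*

**Proof:** Apply Lemmas 6 and 2 to

$$(p,q,r)\prec(p',q',r'),\qquad \alpha(r-q)<r'-q',\qquad q'-p'<\beta(q-p).$$

By (4), any solution yields a $\mu\in\Gamma\cap(\alpha,\beta)$. Given such a $\mu$, the triples $(-1,0,1)$ and $\left(-\frac{\mu+\beta}2,\,0,\,\frac{\alpha+\mu}2\right)$ extend to a solution.

Both closures contain $1$. If they differ, some rational interval $(\alpha,\beta)$ therefore meets exactly one of the two sets. If they agree, any counterexample to a simple inequality transfers from one set to the other by a small change of slopes. □

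**Corollary 9** *Let $0<\gamma<1$ and $\Gamma=\{1,\gamma,\gamma^2,\ldots\}$. The laws of $\mathcal E_\Gamma$ determine $\gamma$. They are decidable if and only if $\gamma$ is a computable real.*

**Proof:** The set $\Gamma$ meets $(\alpha,1)$ exactly when $\gamma>\alpha$. By Theorem 8, the laws determine $\gamma$, and a decision procedure for them computes $\gamma$ by bisection.

For the converse, we use a theorem of Gallego-Hernández and Mansutti [GM25]. For each fixed computable $\gamma>0$, the existential theory of the ordered field of reals with a predicate for the integer powers of $\gamma$ is decidable. For each choice of the letters assigned $\bar0$, the existence of the certificate in Theorem 1 is a sentence of this theory. We need only add that each slope is a power of $\gamma$ and is at most one. □

## 5 Conditional Laws

A *conditional law* of $\mathcal E$ says that every assignment in $\mathcal E$ satisfying finitely many given equations also satisfies one more. The equations here use only letters, $\bar1$, sum, and product. In this section it matters that envelopes have finitely many pieces, because we use their breakpoints to define the integers.

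For a nonzero envelope $f$, let $\nu_f(x)$ be the base-two logarithm of its left slope at $x$ divided by its right slope at $x$. This function has finite support, and the chain rule gives

$$\nu_{fg}(x)=\nu_f(g(x))+\nu_g(x). \tag{5}$$

If $\nu_f=\nu_g$, then the slopes of $f$ and $g$ are in a constant ratio, so $f=\ell g$ for some line $\ell$.

**Lemma 10** *Let $r>0$, and put*

$$e(x)=x+1,\qquad g(x)=\min(x,2x),\qquad h(x)=\min\left(x,\tfrac{x+r}2\right).$$

*There exist an envelope $F\le\bar1$ and a line $\ell$ with $Fg=\ell Feh$ if and only if $r$ is an integer.*

**Proof:** Suppose they exist. Since $F\le\bar1$, it is nonzero. Put $m=\nu_F\circ g$, and let $\psi$ be the increasing bijection $g^{-1}\circ e\circ h$. With brackets denoting indicators, (5) gives

$$m(x)+[x=0]=m(\psi(x))+[x=r].$$

Sum this over the orbit $O=\{\psi^k(0):k\in\mathbf Z\}$. The function $m$ has finite support and $\psi$ permutes $O$, so the two sums involving $m$ cancel. Hence $r\in O$.

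On $[0,r]$ we have $\psi(x)=x+1$. The orbit is therefore a strictly increasing sequence containing $0,1,\ldots,\lfloor r\rfloor+1$ as consecutive terms. So $r$ is an integer.

Conversely, let $r$ be a positive integer. Let $F$ be the identity on $(-\infty,1]$, with its slope halving at each of $1,\ldots,r$. Then $F\le\bar1$. By (5), both $\nu_{Fg}$ and $\nu_{Feh}$ are the indicator of $\{0,\ldots,r\}$, so $\ell$ exists. □

**Theorem 11** *The set of conditional laws of $\mathcal E$ is undecidable. More precisely, its complement is complete among the recursively enumerable sets.*

**Proof:** For each bound on the number of lines per letter, the existence of a counterexample is a first-order sentence over the real field, and hence is decidable. So the complement is recursively enumerable.

For hardness, consider finite systems of equations of the forms

$$r_i=1,\qquad r_i+r_j=r_k,\qquad r_ir_j=r_k.$$

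By Matiyasevich's theorem [Mat70], their solvability in positive integers is complete among the recursively enumerable sets. We convert such a system to a conditional law that fails exactly when the system is solvable.

A hypothesis $ff'=\bar1$ forces $f$ to be a line with inverse $f'$. Indeed, the inverse of an increasing concave bijection is convex, and $f'$ is also concave. We may thus declare letters to be lines and use their inverses.

Declare $d$ and $e$ to be lines. For each unknown $r_i$, introduce lines $D_i$ and $\ell_i$ and an unrestricted letter $F_i$. Abbreviate

$$X_i=D_ieD_i^{-1},\qquad g=\bar1\oplus d,\qquad h_i=X_i(\bar1\oplus d^{-1})X_i^{-1}.$$

The remaining hypotheses are

- $de=eed$ and $\bar1\oplus e=\bar1$,
- $F_i\oplus\bar1=F_i$ and $F_ig=\ell_iF_ieh_i$ for every $i$, and
- $X_i=e$, $X_iX_j=X_k$, or $D_iX_j=X_kD_i$ for each equation of the system, according to its form.

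The conclusion is $e=\bar1$.

Consider a counterexample. Comparing slopes in $de=eed$ shows that $e(x)=x+\eta$ for some $\eta$. Since $\bar1\oplus e=\bar1$ and $e\ne\bar1$, we have $\eta>0$. Then $de=eed$ forces $d$ to have slope $2$. Conjugation by a line is an automorphism of $\mathcal E$, so we may assume $d(x)=2x$ and $e(x)=x+1$.

Let $r_i>0$ be the slope of $D_i$, so that $X_i(x)=x+r_i$. By Lemma 10, the second group of hypotheses makes each $r_i$ an integer. The third group says exactly that these integers solve the system.

Conversely, given a solution in positive integers, put $d(x)=2x$, $e(x)=x+1$, and $D_i(x)=r_ix$, and take $F_i$ and $\ell_i$ from Lemma 10. Every hypothesis holds, and the conclusion fails. □

## References

[AEI03] L. Aceto, Z. Ésik, and A. Ingólfsdóttir. Equational theories of tropical semirings. *Theoretical Computer Science*, 298(3):417–469, 2003.

[Can88] J. Canny. Some algebraic and geometric computations in PSPACE. In *Proceedings of the 20th ACM Symposium on Theory of Computing*, 1988.

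[EFLQ13] Z. Ésik, U. Fahrenberg, A. Legay, and K. Quaas. Kleene algebras and semimodules for energy problems. In *Automated Technology for Verification and Analysis*, 2013.

[EHM20] J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and ∃R. In *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*, 2020.

[EL25] L. Elliott and A. Levine. The Diophantine problem in Thompson's group F. Preprint, 2025.

[GM25] J. Gallego-Hernández and A. Mansutti. On the existential theory of the reals enriched with integer powers of a computable number. In *Proceedings of the 42nd Symposium on Theoretical Aspects of Computer Science*, 2025.

[GPS89] J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. In *Proceedings of the 21st ACM Symposium on Theory of Computing*, 1989.

[HM79] W. C. Holland and S. H. McCleary. Solvability of the word problem in free lattice-ordered groups. *Houston Journal of Mathematics*, 5(1):99–105, 1979.

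[HZ16] C. Herrmann and M. Ziegler. Computational complexity of quantum satisfiability. *Journal of the ACM*, 63(2), 2016.

[Mat70] Yu. V. Matiyasevich. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 191:279–282, 1970.

[Mat14] J. Matoušek. Intersection graphs of segments and ∃R. arXiv:1406.2636, 2014.

[Mne88] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, volume 1346 of *Lecture Notes in Mathematics*, pages 527–543. Springer, 1988.

[MS25] G. Metcalfe and S. Santschi. Equational theories of idempotent semifields. *Bulletin of the London Mathematical Society*, 57, 2025.

[OP99] J. D. Oldham and V. Pratt. Parallel algorithms for the all-sources generalized shortest paths problem. Manuscript, Stanford University, January 1999.

[Sho91] P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, pages 531–554. American Mathematical Society, 1991.

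[SM73] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1973.

[ZG26] Y. Zhou and Z. Gao. Equational theories of min-plus semirings. arXiv:2611.03715, 2026.
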